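# Multi-Group Fairness Evaluation with Few Samples per Group: The Tolerance of Conditional Value-at-Risk Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups defined by many sensitive attributes are numerous and small, so an auditor can collect few samples from any one of them. Monteiro Paes, Suresh, Beutel, Calmon and Beirami showed that two samples per group distinguish an exactly fair model from one whose conditional value-at-risk (CVaR) fairness metric at level $\alpha$ is at least $\epsilon$. We determine how far this guarantee extends to nearly fair models, whose metric is at most $r$. With at most $m$ samples per group, the largest possible $r$ is, up to universal constant factors in $r$ and $m$,
$$\epsilon\max_{k\text{ even},\ 2\le k\le m}\ \min\left\{(1-\alpha)^{1/k},\ (m\epsilon/k)^{k-1}\right\}.$$
For $r\ge\epsilon/2$, the number of samples needed per group is $\Theta\big(\ln\frac{e}{1-\alpha}/(\epsilon-r)\big)$. The lower bounds hold for adaptive audits that may visit every group. We also find the leading constant, a complete elliptic integral, as $\alpha\to1$ and then $\epsilon\to0$.

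## I. Introduction

An intersectional audit asks whether a model serves every combination of sensitive attributes equally well. Each new attribute enlarges the set $\mathcal G$ of groups and shrinks each group. The auditor has too many groups to visit and few samples from each.

Monteiro Paes et al. [1] address both difficulties with CVaR fairness, the average performance gap over the worst $1-\alpha$ fraction of the population. They test whether this metric is zero or at least $\epsilon$. For fixed $\alpha$ and $\epsilon$, their test uses $O(\sqrt{|\mathcal G|})$ i.i.d. samples. With *attribute specific sampling*, which takes two samples from each of a random set of groups, its sample size does not depend on $|\mathcal G|$.

This guarantee protects only models whose performance is exactly equal across groups, whereas an audit standard usually permits some disparity $r>0$ [2], [3]. We ask how large $r$ can be when each group supplies at most $m$ samples. We call $m$ the *depth* of the audit.

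The closest earlier work concerns learning a population of Bernoulli parameters from $m$ samples each. Tian, Kong and Valiant [4] obtain Wasserstein error $\Theta(1/m)$ from sufficiently many groups. Vinayak et al. [5] obtain the rate $\max\{1/m,1/\sqrt{m\ln N}\}$ from $N$ groups, for $m$ up to a small power of $N$. These results give depth $O\big(1/((1-\alpha)(\epsilon-r))\big)$ for our problem. The price of tolerance in distribution testing is determined in [6]. Related population functionals are studied in [7]–[9], where the number of samples per unit is not capped.

Our **main contributions** are:

- We determine the optimal tolerance at every depth and every level $\alpha$ (Theorems 1 and 2). The variance statistic of [1] has the best order of tolerance among all audits of bounded depth exactly when $1-\alpha=\Omega(\epsilon^6)$.
- For $r\ge\epsilon/2$, we show that the optimal depth is $\Theta\big(\ln\frac e{1-\alpha}/(\epsilon-r)\big)$. This improves the dependence on $1/(1-\alpha)$ implied by [4], [5] from linear to logarithmic, with a matching converse. We also find the trade-off between depth and total sample size (Corollary 2).
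- We show that the $\sqrt{|\mathcal G|}$ rate of [1] survives up to a tolerance of order $\min\{\epsilon^2,\epsilon\sqrt{1-\alpha}\}$. Beyond it, $\Omega(|\mathcal G|^{3/4})$ i.i.d. samples are needed (Corollary 3).
- We compute the leading constant of the depth as $\alpha\to1$, for small $\epsilon$ (Theorem 3). When $r/\epsilon$ is close to one, the depth is asymptotically $\ln\frac1{1-\alpha}\big/\big(\pi(\epsilon-r)\big)$.

The duality between moment matching and polynomial approximation comes from [10]–[12], and our reduction to it follows the ideas of [4], [5]. Jackson kernels, amplification by binomial tails and logarithmic potentials are also standard tools. What is new is the solution of the moment problem that CVaR fairness poses.

Section II sets up the problem and Section III reduces it to moment matching. Sections IV and V give the achievability and converse results, and Section VI gives the leading constant. Proofs are in the appendices.

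## II. Background & Notation

As in [1], each group $g\in\mathcal G$ has a known weight $w_g$, and $L$ is a binary quality of service function. A sample from group $g$ reveals an independent Bernoulli variable with mean $q_g=\mathbb E[L\mid G=g]$. In the converses, the rest of a data point has the same conditional law given $(g,L)$ under every hypothesis, so it carries no information.

The *profile* of a model is the law $\pi=\sum_gw_g\delta_{q_g}$ on $[0,1]$. For $q\sim\pi$, let $\mu=\mathbb Eq$ and $X=q-\mu$, so that $|X|$ is the fairness gap of a random group. Throughout, $\alpha\in[0,1)$, $0\le r<\epsilon\le1$, and
$$\beta=1-\alpha,\qquad \ell=\ln(e/\beta),\qquad\gamma=\epsilon-r .$$

**Definition 1 (CVaR Fairness).** We set $F(\pi)=F_\beta(\pi)=\mathrm{CVaR}(|X|)$, where for $V\ge0$ [13]
$$\mathrm{CVaR}(V)=\min_{t\ge0}\Big\{t+\tfrac1\beta\mathbb E(V-t)_+\Big\}=\max_{0\le Z\le1,\ \mathbb EZ\le\beta}\tfrac1\beta\mathbb E[VZ].\tag{1}$$

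The metric in [1] selects whole groups in the maximum, so it lies between $F-\max_gw_g/\beta$ and $F$. All our arguments leave a margin larger than this difference, and the results hold for either definition.

**Definition 2 ($(r,\epsilon)$-Test).** An $(r,\epsilon)$-test distinguishes $\mathrm H_0:F\le r$ from $\mathrm H_1:F\ge\epsilon$ with error probability at most $0.01$ for every model in either hypothesis. It may be randomized and may choose groups adaptively. It has *depth* $m$ and *budget* $n$ if it takes at most $m$ samples from any group and at most $n$ in total.

**Definition 3 (Optimal Budget, Depth and Tolerance).** Let $n^*(m)\le\infty$ be the least $n$ such that every weight vector with sufficiently small $\max_gw_g$ admits an $(r,\epsilon)$-test of depth $m$ and budget $n$. Define
$$D=\min\{m:n^*(m)<\infty\},\qquad r^*(m)=\sup\{r<\epsilon:n^*(m)<\infty\}.$$

In this notation, [1, Corollary 2] gives $n^*(2)=O(\beta^{-2}\epsilon^{-4})$ for $r=0$. Implicit constants below are universal unless stated otherwise.

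## III. Audits and Moment Matching

An audit of depth $m$ sees only the first $m$ moments of a profile.

**Definition 4 (Matching Pair).** Two laws $\pi_0,\pi_1$ on $[0,1]$ form an *$(M;r,\epsilon)$-pair* if their first $M$ moments agree, $F(\pi_0)\le r$, and $F(\pi_1)\ge\epsilon$.

**Example 1 (Two Ways to Imitate an Unfair Model).** Let $\mu=1/2$ and $\epsilon\le1/2$, and give all gaps symmetric signs. Suppose that a fraction $\beta$ of the groups has gap $\epsilon$ and the others have gap zero, so $F=\epsilon$. Two other profiles have the same first three moments:

- Every group has gap $\epsilon\sqrt\beta$. Then $F=\epsilon\sqrt\beta$.
- A fraction $4\beta\epsilon^2$ has gap $1/2$ and the others have gap zero. Then $F=2\epsilon^2$.

Higher moments are less sensitive to the many small gaps of the first profile and more sensitive to the rare large gaps of the second. This conflict determines the optimal tolerance.

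**Proposition 1 (Reduction).** *Let $\eta>0$ and $M\ge1$.*

*(a) Suppose an $(M;r-\eta,\epsilon+\eta)$-pair exists, and the weights are uniform on $|\mathcal G|\ge100/(\beta\eta)^2$ groups. Then there is no $(r,\epsilon)$-test of depth $m\le M$, whatever its budget. A test of depth $m>M$ must visit, in the worst case, at least $\frac M{6m}e^{M^2/(2m)}$ groups.*

*(b) Suppose no $(M;r+\eta,\epsilon-\eta)$-pair exists. For $m\ge M$, let*
$$N=\left\lceil1600\,M\,e^{e^2M^2/m}/(\beta\eta)^2\right\rceil .$$
*If $\max_gw_g\le1/(100N^2)$, there is a non-adaptive $(r,\epsilon)$-test that takes $m$ samples from each of $N$ groups.*

The proof is in Appendix A.

## IV. Tolerant Testing for CVaR Fairness

For $A>0$ and $m\ge2$, define
$$\rho_A(m)=\epsilon\max_{k\text{ even},\ 2\le k\le m}\min\Big\{A\beta^{1/k},\ \Big(\frac{Am\epsilon}k\Big)^{k-1}\Big\}.$$
The two terms correspond to the two profiles in Example 1.

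**Theorem 1 (Achievability).** *There is a universal $c>0$ such that the following hold.*

*(a) If $m\ge2$ and $r\le\rho_c(m)$, then $D\le m$.*

*(b) Any two laws on $[0,1]$ with the same first $M$ moments satisfy $|F(\pi_0)-F(\pi_1)|\le150\,\ell/M$. Consequently, $D\le301\,\ell/\gamma$.*

We prove this in Appendix B. Part (a) uses a polynomial that behaves like $x^k$ near zero and like $|x|$ beyond the scale $k/m$. For $m=2$ it is $x^2$, whose expectation is the between-group variance estimated in [1].

## V. Converse Results for Tolerant Testing

Both parts of Theorem 1 have matching converses.

**Theorem 2 (Converse).** *There are universal $C,c'>0$ such that the following hold for $0<r<\epsilon\le1/8$ and $m\ge2$.*

*(a) If $r\ge\rho_C(m)$, there is an $(m;r/2,2\epsilon)$-pair symmetric about $1/2$. Hence $D>m$.*

*(b) If $r\ge\epsilon/2$ and $m\le c'\ell/\gamma$, there is an $(m;r-\gamma/4,\epsilon+\gamma/4)$-pair. Hence $D>m$.*

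The proof is in Appendix C. Since $\rho_C(m)\le(C/c)\rho_c(\lceil C/c\rceil m)$, the two parts (a) agree up to constant factors in tolerance and depth. The next three corollaries are proved in Appendix D.

**Corollary 1 (Optimal Tolerance).** *For $\epsilon\le1/8$ and $m\ge2$, we have $\rho_c(m)\le r^*(m)\le\rho_C(m)$. In particular:*

*(a) Up to factors depending only on $m$, $r^*(m)$ equals $\max_k\min\{\epsilon\beta^{1/k},\epsilon^k\}$, where $k$ is even and $2\le k\le m$.*

*(b) Let $h=\ln\frac1{m\epsilon}$. If $\ell\to\infty$, $\ln\ell\ll h\ll\ell$ and $m\ge\sqrt{\ell/h}$, then*
$$r^*(m)=\epsilon\exp\big(-(1+o(1))\sqrt{\ell h}\big).$$

In (a), the term $k=2$ is $\min\{\epsilon\sqrt\beta,\epsilon^2\}$ and every other term is at most $\epsilon^4$. Thus no bounded depth improves on the order achieved by the variance when $\beta=\Omega(\epsilon^6)$. When $\beta\ll\epsilon^6$, depth four already does better.

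**Corollary 2 (Depth versus Budget).** *Let $\epsilon/2\le r<\epsilon\le1/8$. Then $D=\Theta(\ell/\gamma)$, and for $m\ge301\,\ell/\gamma$,*
$$\ln n^*(m)=\Theta\Big(\ln\frac1{\beta\gamma}+\frac{\ell^2}{\gamma^2m}\Big).$$
*There is also a universal $C_1$ such that, for uniform weights on $|\mathcal G|\ge(\beta\gamma)^{-C_1}$ groups, the least depth of an $(r,\epsilon)$-test with unlimited budget is*
$$\Theta\Big(\frac\ell\gamma+\frac{\ell^2}{\gamma^2\ln|\mathcal G|}\Big).$$

For constant $\alpha$, the last expression agrees with the Wasserstein rate of [5]. When $1-\alpha$ is a small negative power of $|\mathcal G|$, it has order $\ln|\mathcal G|/\gamma^2$. By Hoeffding's inequality, that depth suffices to estimate every $q_g$ to within $\gamma$. In this regime, relaxing max-gap fairness to CVaR fairness saves at most a constant factor in depth.

**Corollary 3 (Weighted Sampling).** *Fix $\alpha$, $m\ge2$ and $0<r<\epsilon\le1/8$. Let the weights be uniform, let the samples be i.i.d. from the population, and let $|\mathcal G|\to\infty$. With constants depending on the fixed parameters:*

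*(a) If $r\le\rho_c(m)$, then $O(|\mathcal G|^{1-1/m})$ samples suffice.*

*(b) Under either condition of Theorem 2, $\Omega(|\mathcal G|^{1-1/(m+1)})$ samples are necessary.*

Taking $m=2$ in (a) and $m=3$ in (b) gives the transition from $|\mathcal G|^{1/2}$ to $|\mathcal G|^{3/4}$ stated in the introduction. Part (b) includes $\alpha=0$. Thus the remark in [1, Section IV] that the average gap can be estimated from $O(1/\epsilon^2)$ i.i.d. samples does not hold uniformly in $|\mathcal G|$.

## VI. The Leading Constant near Max-Gap Fairness

CVaR fairness approaches max-gap fairness as $\alpha\to1$. To describe this limit, define for $0<t<b$
$$J(t,b)=\int_t^b\sqrt{\frac{b^2-x^2}{x^2-t^2}}\,dx=b\,\big(\mathbf K(\kappa)-\mathbf E(\kappa)\big),\qquad\kappa^2=1-t^2/b^2,$$
where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals of the first and second kind.

**Theorem 3 (Leading Constant).** *Fix $0<r<\epsilon<1/2$ and let $J=J(r,\epsilon)$. Then*
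$$\frac{\sqrt{1-4\epsilon^2}}{2J}\le\liminf_{\alpha\to1}\frac D{\ln\frac1{1-\alpha}}\le\limsup_{\alpha\to1}\frac D{\ln\frac1{1-\alpha}}\le\frac{\cosh\big((6J)^{1/3}\big)}{2J}.$$

We prove this in Appendix E. When $r/\epsilon$ is bounded away from zero, the two bounds differ by a factor $1+O(\epsilon^{2/3})$, so the constant is $1/(2J)$ for small $\epsilon$. As $r/\epsilon\to1$, we have $2J\sim\pi\gamma$. For example, separating $r=0.01$ from $\epsilon=0.02$ takes between $26$ and $30$ times $\ln\frac1{1-\alpha}$ samples per group once $\alpha$ is close enough to one.

## VII. Concluding Remarks

*Conclusion.* Two samples per group suffice to test exact fairness at every level $\alpha$. Once a disparity is permitted, the necessary depth depends on $r$, $\epsilon$ and $\alpha$, and no number of additional groups can replace it.

*Ethical Considerations.* A rejection by a shallow audit is evidence that the model is not exactly fair. It need not mean that the metric is close to $\epsilon$, as Example 1 shows. Audit reports should state the tolerance that their depth supports.

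*Future Work.* Corollary 2 determines the budget only up to a constant power. Theorem 3 leaves the exact constant open when $\epsilon$ is not small. We have not studied the running time of the tests.

## Appendix A. Reduction to Moment Matching

Let $T_j$ be the Chebyshev polynomials and $\|\cdot\|$ the supremum norm on $[0,1]$. For $s>0$, let $\mathcal E_s=\{z\in\mathbb C:|z|+|1-z|\le\cosh s\}$. We use two classical facts due to Bernstein.

**(P1)** If $\deg P\le M$, then $|P|\le e^{Ms}\|P\|$ on $\mathcal E_s$. In particular, after rescaling, if $|P|\le1$ on $[-1,1]$, then $|P(x)|\le(|x|+\sqrt{x^2-1})^M\le(2|x|)^M$ for real $|x|\ge1$.

**(P2)** If a real polynomial $f$ satisfies $|f|\le B$ on $\mathcal E_s$, then some real $P$ of degree at most $M$ has $\|f-P\|\le2Be^{-Ms}/(e^s-1)$ [14, Theorem 8.2].

**Lemma 1.** *If $\deg P\le M$, $q\in[0,1]$ and $j\ge1$, then*
$$\frac{|P^{(j)}(q)|}{j!}\,(q(1-q))^{j/2}\le(eM/j)^j\,\|P\|.$$

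*Proof.* Write $q=(1+\cos\theta)/2$. A boundary point $z=(1+\cos(\phi+is))/2$ of $\mathcal E_s$ satisfies
$$4|z-q|^2=(\cosh s\cos\theta-\cos\phi)^2+\sinh^2s\,\sin^2\theta\ge4s^2q(1-q).$$
So the disc of radius $s\sqrt{q(1-q)}$ about $q$ lies in $\mathcal E_s$. Apply Cauchy's estimate and (P1) with $s=j/M$. $\square$

The function $(|q-\mu|-t)_+$ is 1-Lipschitz in each of $q$ and $\mu$. Hence (1) gives, with $W_1$ the Wasserstein distance,
$$|F(\pi)-F(\pi')|\le2W_1(\pi,\pi')/\beta.\tag{2}$$

*Proof of Proposition 1(a).* Under prior $i\in\{0,1\}$, draw the $q_g$ independently from $\pi_i$. Integrating the standard deviation of the empirical distribution function shows that the profile $\hat\pi$ has $\mathbb EW_1(\hat\pi,\pi_i)\le1/(2\sqrt{|\mathcal G|})$. By (2) and Markov's inequality, $\mathrm H_i$ holds with probability at least $0.9$. A test therefore errs with probability at most $0.11$ under each prior.

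Draw $m$ samples for each group in advance, and reveal all of them when the group is first visited. Successive visits to new groups reveal i.i.d. blocks with some law $P_i$ on $\{0,1\}^m$. A test that visits at most $N$ groups must thus satisfy
$$N\cdot\mathrm{TV}(P_0,P_1)\ge0.78.\tag{3}$$

For $S\subseteq\{0,1\}^m$, we have $P_i(S)=\int f\,d\pi_i$ with $f(q)=\sum_{y\in S}q^{|y|}(1-q)^{m-|y|}$. If $m\le M$, then $P_0=P_1$, contradicting (3).

Otherwise, $|f(z)|\le(|z|+|1-z|)^m\le e^{ms^2/2}$ on $\mathcal E_s$. By (P2) with $s=M/m$ and the matching moments,
$$\mathrm{TV}(P_0,P_1)\le4(m/M)e^{-M^2/(2m)}.$$
Substituting in (3) finishes the proof. $\square$

*Proof of Proposition 1(b).* We show that the two hypotheses have well separated moments, and then estimate those moments.

Let $F(\pi_0)\le r$ and $F(\pi_1)\ge\epsilon$. Let $d$ be the norm of $P\mapsto\int P\,d(\pi_1-\pi_0)$ on polynomials of degree at most $M$. By the Hahn–Banach and Riesz theorems, a signed measure $\sigma$ on $[0,1]$ of total variation $d$ represents this functional. Its positive and negative parts each have mass $d/2$.

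The laws $(\pi_0+\sigma_+)/(1+d/2)$ and $(\pi_1+\sigma_-)/(1+d/2)$ share $M$ moments. By (2), their metrics are within $d/\beta$ of $F(\pi_0)$ and $F(\pi_1)$. The hypothesis forces $d>\beta\eta$.

Let $\tau(\pi)=\big(\int T_j(2q-1)\,d\pi\big)_{j=1}^M$. By Parseval's identity, the nonconstant Chebyshev coefficients of any $P$ with $\|P\|\le1$ have Euclidean norm at most $\sqrt2$. Therefore
$$\|\tau(\pi_1)-\tau(\pi_0)\|_2>\beta\eta/\sqrt2.\tag{4}$$

Now let $\|P\|\le1$ and $\deg P\le M\le m$. Let $\hat P$ be the unique symmetric multi-affine polynomial in $m$ variables with $\hat P(q,\dots,q)=P(q)$. With $e_j$ the elementary symmetric polynomials, for every $q$,
$$\hat P(Y)=\sum_j\frac{P^{(j)}(q)}{j!}\,\frac{e_j(Y_1-q,\dots,Y_m-q)}{\binom mj}.$$
For i.i.d. $Y_i\sim\mathrm{Ber}(q)$, this statistic has mean $P(q)$ and its terms are orthogonal. Lemma 1 and $\binom mj\ge(m/j)^j$ give
$$\mathbb E\hat P^2=\sum_j\Big(\frac{P^{(j)}(q)}{j!}\Big)^2\frac{(q(1-q))^j}{\binom mj}\le1+\sum_{j\ge1}\Big(\frac{e^2M^2}{mj}\Big)^j\le e^{e^2M^2/m}.$$

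Draw $N$ groups independently according to the weights, take $m$ samples from each, and average these statistics to get an estimate $\hat\tau$ of $\tau(\pi)$. By Markov's inequality, $\|\hat\tau-\tau(\pi)\|_2\le\beta\eta/\sqrt8$ with probability at least $0.995$.

Output $\mathrm H_0$ exactly when some $\pi_0$ with $F(\pi_0)\le r$ has $\|\hat\tau-\tau(\pi_0)\|_2\le\beta\eta/\sqrt8$. By (4), the output is correct on that event. To respect the depth, abort if a group is drawn twice. This has probability at most $N^2\max_gw_g/2\le0.005$. $\square$

## Appendix B. Upper Bounds for Tolerant Testing

We write $\rho_A(m;\epsilon)$ when the threshold varies. For $\lambda\ge1$, the definition gives
$$\lambda\rho_A(m;\epsilon)\le\rho_{\lambda A}(m;\epsilon),\qquad\rho_A(m;\lambda\epsilon)\le\rho_{\lambda^2A}(m;\epsilon).\tag{5}$$

**Lemma 2 (Separating Polynomial).** *Let $k\ge2$ be even, let $d\ge1$ be odd, and put $\varphi(u)=\min\{u^k,u\}$. There is a polynomial $Q$ with*
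$$\varphi(d|x|/6)\le Q(x)\le\varphi(2d|x|)\quad\text{on }[-1,1].$$
*Its degree is $k$ if $d=1$, and at most $2dk$ otherwise.*

*Proof.* For $d=1$, take $Q=x^k$. For $d\ge3$, put $u=d|x|$ and
$$U(x)=\Big(\frac{T_d(x)}{dx}\Big)^2,\qquad B=1-U,\qquad V(x)=d^2x\int_0^xU(y)\,dy .$$
These are even polynomials of degree at most $2d$, and $0\le U\le\min\{1,u^{-2}\}$. For $x=\sin\theta$ with $\theta\in[0,\pi/2]$,
$$B=1-\frac{\sin^2(d\theta)}{d^2\sin^2\theta}=\frac2{d^2}\sum_{i,j=1}^d\sin^2((i-j)\theta).$$
Since $\sum_{i,j}(i-j)^2=d^2(d^2-1)/6$, we get $B\le u^2/3$.

If $d\theta\le\pi/2$, then $\sin y\ge2y/\pi$ gives $B\ge\frac4{3\pi^2}(d^2-1)x^2\ge u^2/9$. Otherwise $u\ge d\sin\frac\pi{2d}\ge\frac32$, so $B\ge5/9$. Also, $V=u\int_0^uU(v/d)\,dv$ with $U(v/d)\ge2/3$ for $v\le1$. Hence
$$\tfrac19\min\{u^2,1\}\le B\le\min\{u^2,1\},\qquad\tfrac23\min\{u^2,u\}\le V\le2\min\{u^2,u\}.$$

Let $j=k/2-1$ and $H(p)=\Pr(\mathrm{Bin}(2j,p)\ge j)$. Then $p^j\le H(p)\le\min\{1,(4p)^j\}$, and $H(p)\ge1/2$ for $p\ge1/2$. Set $Q=H(B)V$, which has degree at most $2dk$.

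The upper bounds give $Q\le\min\{2^{k-1}u^k,2u\}\le\varphi(2u)$. For $u\le2$, we have $Q\ge3^{-k}\varphi(u)\ge(u/6)^k$. For $u\ge2$, we have $B\ge3/4$, so $Q\ge u/3$. In both cases $Q\ge\varphi(u/6)$. $\square$

*Proof of Theorem 1(a).* We first show that no $(m;r,\epsilon)$-pair exists when $r\le\rho_{1/7000}(m)$. Let $k$ attain the maximum in the definition of $\rho_{1/7000}(m)$. Let $d$ be the largest odd integer not exceeding $\min\{\max\{1,m/(2k)\},36/\epsilon\}$.

The polynomial $Q$ of Lemma 2 then has degree at most $m$. Moreover, $v=d\epsilon/12$ satisfies $\min\{m\epsilon/(72k),1\}\le v\le3$. Since $72\cdot96<7000$,
$$r/\epsilon\le\beta^{1/k}/288,\qquad r/\epsilon\le\min\{v,1\}^{k-1}/96.\tag{6}$$

If $F(\pi_0)\le r$, then a minimizer in (1) is at most $r$, so $\mathbb E_0(|X|-r)_+\le\beta r$. Splitting at $|x|=2r$ gives $Q(x)\le(4dr)^k+4d(|x|-r)_+$. By (6) and $\varphi(v)\ge(v/3)^k$,
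$$\mathbb E_0Q(X)\le(48vr/\epsilon)^k+48\beta vr/\epsilon\le\tfrac14\beta\varphi(v)+\tfrac12\beta\varphi(v).$$

If $F(\pi_1)\ge\epsilon$, then (1) gives $\mathbb E_1(|X|-\epsilon/2)_+\ge\beta\epsilon/2$. Because $\varphi(u)/u$ is nondecreasing, $Q(x)\ge(2|x|/\epsilon)\varphi(v)$ for $|x|\ge\epsilon/2$. Thus $\mathbb E_1Q(X)\ge\beta\varphi(v)$. The laws in a pair have the same mean and the same value of $\mathbb EQ(X)$, so no pair exists.

Finally, take $c=1/56000$ and $r=\rho_c(m)$. By (5), $2r\le\rho_{1/7000}(m;\epsilon/2)$, so there is no $(m;2r,\epsilon/2)$-pair. Proposition 1(b) with $\eta=r$ gives a test, which also serves for every smaller $r$. $\square$

*Proof of Theorem 1(b).* Let $p=\lceil\ell\rceil+1\in[2,3\ell]$ and $d=\lfloor M/p\rfloor+1$. Let $Y$, independent of $X$, have density on $[-\pi,\pi]$ proportional to the Jackson kernel
$$\Big(\frac{\sin(dy/2)}{d\sin(y/2)}\Big)^{2p}.$$
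This is an even trigonometric polynomial of degree $p(d-1)\le M$. So for every continuous $f$, the function $x\mapsto\mathbb Ef(\cos(\arccos x+Y))$ is a polynomial of degree at most $M$. It follows that $\tilde X=\cos(\arccos X+Y)$ has the same law under $\pi_0$ and $\pi_1$.

We have $|\tilde X-X|\le|Y|$, and CVaR is monotone and subadditive by (1). Applying Hölder's inequality in (1),
$$|F(\pi_0)-F(\pi_1)|\le2\,\mathrm{CVaR}(|Y|)\le2\beta^{-1/p}(\mathbb E|Y|^p)^{1/p}\le2e\,(\mathbb E|Y|^p)^{1/p}.$$
The kernel is at most $\min\{1,\pi/(d|y|)\}^{2p}$, and it is at least $(2/\pi)^{2p}$ for $|y|\le\pi/d$. Hence
$$\mathbb E|Y|^p\le\Big(\frac{\pi^3}{4d}\Big)^p\Big(\frac1{p+1}+\frac1{p-1}\Big)\le(9/d)^p.$$
The difference is therefore at most $18e/d\le150\,\ell/M$. For the bound on $D$, apply Proposition 1(b) with $\eta=\gamma/4$ and $M=\lfloor300\,\ell/\gamma\rfloor+1$. $\square$

## Appendix C. Converse for Tolerant Testing

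**Lemma 3 (Duality).** *Let $0\le t<r$ and $0<\epsilon\le1/2$, and put $W(x)=\beta+(|x|-t)_+/(r-t)$. Suppose $|P(\epsilon)|\le1$ for every even polynomial $P$ of degree at most $M$ with $|P|\le W$ on $[-\frac12,\frac12]$. Then there is an $(M;r,\epsilon)$-pair symmetric about $1/2$.*

*Proof.* Apply the Hahn–Banach and Riesz theorems with the norm $\sup|P|/W$. We obtain a signed measure $\sigma$ on $[0,\frac12]$ with $\int W\,d|\sigma|\le1$ and $\int P\,d\sigma=P(\epsilon)$ for all even $P$ of degree at most $M$.

The measures $\beta\sigma_+$ and $\beta(\delta_\epsilon+\sigma_-)$ have the same even moments up to order $M$. Their common mass is at most $1$, since $W\ge\beta$. Complete both to probability laws by adding mass at zero. Attach an independent uniform sign to get $X$, and let $\pi_0,\pi_1$ be the respective laws of $\frac12+X$.

These laws share $M$ moments. By (1), $F(\pi_0)\le t+\int(x-t)_+\,d\sigma_+\le r$. Under $\pi_1$, the event $|X|=\epsilon$ has probability at least $\beta$, so $F(\pi_1)\ge\epsilon$. $\square$

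**Lemma 4 (Hard Pair).** *If $\beta\le1/2$, $m\ge2$ and $\rho_{400}(m)\le r<\epsilon\le1/2$, there is a symmetric $(m;r,\epsilon)$-pair.*

*Proof.* We verify the hypothesis of Lemma 3 with $t=r/2$ and $M=m$. Let $P=\sum_ia_ix^i$ be as in that lemma, and put $\Lambda=\epsilon/r>1$. Let $k\ge2$ be the least even integer with $\beta(4\Lambda)^k>1/2$. Then
$$\beta(4\Lambda)^{k-2}\le1/2.\tag{7}$$
We control the terms of degree below $k$ using $|P|\le\beta$ on $[-r/2,r/2]$. We control the remaining terms using the linear growth of $W$.

If $k>m$, then $\deg P\le k-2$, and (P1) with (7) gives $|P(\epsilon)|\le1/2$.

Suppose now that $k\le m$, and put $z=400m\epsilon/k$. The choice of $k$ gives $r/\epsilon<4(2\beta)^{1/k}<400\beta^{1/k}$. So $r\ge\rho_{400}(m)$ forces
$$\Lambda z^{k-1}\le1,\qquad\text{and hence }z<1.\tag{8}$$

*Terms of degree at least $k$.* The odd polynomial $Q=(P-P(0))/x$ satisfies $|Q|\le2/r$ for $r/2\le|x|\le1/2$, because $|P(x)-P(0)|\le2\beta-1+2|x|/r$ there. Its square is a polynomial of degree at most $m$ in $y=4x^2$, bounded by $4/r^2$ on $[r^2,1]$. Extrapolating to $[0,r^2]$ by (P1),
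$$\max_{|x|\le1/2}|Q(x)|\le\frac2r\Big(\frac{1+r}{1-r}\Big)^{m/2}\le\frac2re^{2mr}\le\frac2r\,2^{k-1},$$
where we used $2mr\le k/200$.

Lemma 1 at the midpoint of the interval gives $|a_{j+1}|\le(2/r)2^{k-1}(2em/j)^j$. For $j\ge k-1\ge k/2$, we have $2em\epsilon/j\le z/36$. By (8),
$$\sum_{i\ge k}|a_i|\epsilon^i\le4\Lambda\,2^{k-1}(z/36)^{k-1}\le4\cdot18^{-(k-1)}=:\tau.$$
Thus $R=\sum_{i\ge k}a_ix^i$ satisfies $|R(x)|\le\tau(|x|/\epsilon)^k$ for $|x|\le\epsilon$.

*Terms of degree below $k$.* The polynomial $P-R$ has degree at most $k-2$ and is bounded by $\beta+\tau(2\Lambda)^{-k}$ on $[-r/2,r/2]$. By (P1) and (7),
$$|P(\epsilon)|\le(4\Lambda)^{k-2}\big(\beta+\tau(2\Lambda)^{-k}\big)+\tau\le\tfrac12+2^{k-1}\tau\le\tfrac12+\tfrac49<1.\qquad\square$$

*Proof of Theorem 2(a).* Take $C=12800$. By (5) and the monotonicity of $\rho$ in $\beta$, Lemma 4 applies with parameters $\beta'=\min\{\beta,1/2\}$, $r/2$ and $4\epsilon$. By (1), $F_\beta\le F_{\beta'}\le2F_\beta$. The resulting laws thus form an $(m;r/2,2\epsilon)$-pair at level $\beta$. Proposition 1(a) with $\eta=r/2$ gives $D>m$. $\square$

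*Proof of Theorem 2(b).* We construct a pair at scale $\gamma$ and then raise both metrics by a common amount.

Put $\beta'=\beta/(2-\beta)\le\beta$. If $k\ge2$ and $C\beta'^{1/k}>1/2$, then $k>\ln(1/\beta)/\ln(2C)$, so $k=\Omega(\ell)$. For such $k$ and small enough $c'$, we have $2Cm\gamma/k\le1/2$. Therefore $\rho_C(m;2\gamma)\le\gamma$ at level $\beta'$.

Since $2\gamma\le1/8$, part (a) gives symmetric laws $\nu_0,\nu_1$ sharing $m$ moments, with $F_{\beta'}(\nu_0)\le\gamma/2$ and $F_{\beta'}(\nu_1)\ge4\gamma$. Let $u=2r-\gamma\in[\gamma,1/4]$ and
$$\pi_i=(1-\tfrac\beta2)\nu_i+\tfrac\beta4\big(\delta_{1/2-u}+\delta_{1/2+u}\big).$$
These laws share $m$ moments. As $(1-\beta/2)\beta'=\beta/2$, the maximum in (1) gives
$$F(\pi_1)\ge\tfrac12\big(u+F_{\beta'}(\nu_1)\big)\ge\epsilon+\gamma/2.$$
A minimizer $t$ for $F_{\beta'}(\nu_0)$ satisfies $t\le\gamma/2\le u$. Using it in the minimum in (1) gives
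$$F(\pi_0)\le\tfrac12\big(u+F_{\beta'}(\nu_0)\big)\le r-\gamma/4.$$
Proposition 1(a) now gives $D>m$. $\square$

## Appendix D. Proofs of the Corollaries

*Proof of Corollary 1.* The two-sided bound and part (a) follow directly from Theorems 1(a) and 2(a). For (b) and fixed $A$,
$$\ln\frac\epsilon{\rho_A(m)}=\min_k\max\Big\{\frac{\ell-1}k-\ln A,\ (k-1)\Big(h+\ln\frac kA\Big)\Big\}.$$
The first term is at least $(1-o(1))\sqrt{\ell h}$ for $k\le\sqrt{\ell/h}$, and the second is for larger $k$. At the largest even $k\le\sqrt{\ell/h}$, both equal $(1+o(1))\sqrt{\ell h}$. $\square$

*Proof of Corollary 2.* Theorems 1(b) and 2(b) give $D=\Theta(\ell/\gamma)$. Let $\eta=\gamma/4$, $M_1=\lfloor300\ell/\gamma\rfloor+1$ and $M_0=\lfloor c'\ell/\gamma\rfloor$. Note that $1/(\beta\gamma)\ge16$ and $\ln M_1=O(\ln\frac1{\beta\gamma})$.

The upper bound on $\ln n^*(m)$ is Proposition 1(b) with $M=M_1$ and depth $\min\{m,M_1^2\}$.

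For the lower bound, let $\pi_0$ be uniform on $\frac12\pm(r-\eta)$. Obtain $\pi_1$ by moving mass $4\beta\gamma$ symmetrically to $\{0,1\}$. Then $F(\pi_0)=r-\eta$ and $F(\pi_1)\ge r-\eta+\frac38\cdot4\gamma=\epsilon+\eta$. By (3), $n^*(m)\ge1/(6\beta\gamma)$, so $\ln n^*(m)\ge\frac13\ln\frac1{\beta\gamma}$.

This suffices if $M_0<2$ or $m>M_0^2$, since $\ell^2/(\gamma^2m)=O(1)$ in those cases. Otherwise, Theorem 2(b) and Proposition 1(a) give
$$M_0^2/(2m)\le\ln n^*(m)+\ln(6M_0)=O(\ln n^*(m)).$$

For the last claim, take $m\ge M_1+4e^2M_1^2/\ln|\mathcal G|$. Then $e^{e^2M_1^2/m}\le|\mathcal G|^{1/4}$, so $100N^2\le|\mathcal G|$ in Proposition 1(b) when $C_1$ is large.

For its converse, we may assume $M_0\ge2$. Proposition 1(a) forces $m>M_0$. It also forces either $m>M_0^2$ or $M_0^2/(2m)\le\ln(6M_0|\mathcal G|)\le2\ln|\mathcal G|$. $\square$

*Proof of Corollary 3.* With $n=\lceil A|\mathcal G|^{1-1/m}\rceil$ samples, the number of groups sampled at least $m$ times converges to a Poisson variable of mean $A^m/m!$, by the classical birthday limit. For large $A$, it exceeds the constant $N$ of Proposition 1(b) with probability at least $0.999$. By symmetry, $N$ of these groups chosen at random form a uniformly random subset. Running the test of Theorem 1(a) on them proves (a).

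For (b), use the priors from the proof of Proposition 1(a). The group labels have the same law under both priors. Given labels in which no group occurs more than $m$ times, so do the outcomes. The total variation distance is therefore at most $n^{m+1}/|\mathcal G|^m$, and a test requires it to be at least $0.78$. $\square$

## Appendix E. The Leading Constant

Substituting $x=t+y$ gives
$$J(t,t+\gamma)=\int_0^\gamma\sqrt{\frac{\gamma-y}y}\,\sqrt{1+\frac\gamma{2t+y}}\,dy.\tag{9}$$
So $J$ is continuous, and for fixed $\gamma$ it decreases in $t$ to $\pi\gamma/2$. The elliptic form follows from the substitution $x^2=b^2(1-\kappa^2\sin^2\phi)$. For $0<t<b<a$, define
$$I=\int_t^b\sqrt{\frac{b^2-x^2}{(x^2-t^2)(a^2-x^2)}}\,dx,\qquad\text{so that}\quad\frac{J(t,b)}a\le I\le\frac{J(t,b)}{\sqrt{a^2-b^2}}.\tag{10}$$
Both bounds in Theorem 3 come from the following potential.

**Lemma 5 (Potential).** *Let $\Gamma=[-a,-b]\cup[-t,t]\cup[b,a]$. There are a symmetric probability measure $\nu$ on $\Gamma$ and a constant $u_0$ such that $u(z)=\int\ln|z-y|\,d\nu(y)-u_0$ is continuous on $\mathbb C$, equals $0$ on the outer intervals, and equals $-I$ on $[-t,t]$. On $(t,b)$ we have $u'>0$, and $u'(x)\to0$ as $x\uparrow b$.*

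*Proof.* Let $f(z)=\sqrt{(z^2-b^2)/((z^2-t^2)(z^2-a^2))}$ be the branch analytic off $\Gamma$ with $zf(z)\to1$ at infinity. Its boundary value from above is $-i|f|$ on each interval of $\Gamma$. It is real on $\mathbb R\setminus\Gamma$ and positive on $(t,b)$.

By Cauchy's formula, $f(z)=\int d\nu(y)/(z-y)$, where $\nu$ has density $|f|/\pi$ on $\Gamma$ and total mass one. This density lies in $L^{3/2}$, so the potential is continuous. On the real line, $u'=\operatorname{Re}f$ away from the endpoints. Choosing $u_0$ so that $u(b)=0$ gives the claims. $\square$

*Proof of the lower bound in Theorem 3.* Take $0<t<r'<r$ and $\epsilon<\epsilon'<b<a=1/2$, and let $M=\lfloor\ln(1/\beta)/I\rfloor$. Let $P$ be as in Lemma 3 for $(t,r',\epsilon')$, and put $W_0=1+1/(r'-t)$.

The function $\ln|P|-Mu$ is subharmonic off $\Gamma$ and bounded above near infinity. It is at most $\ln\beta+MI\le0$ on $[-t,t]$, and at most $\ln W_0$ on the outer intervals. The maximum principle gives
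$$|P(\epsilon')|\le W_0e^{Mu(\epsilon')}.$$
Since $u(\epsilon')<0$, this is at most $1$ for small $\beta$. Lemma 3 and Proposition 1(a) give $D>M$. Now use (10) and let $t\uparrow r$ and $b\downarrow\epsilon$. $\square$

**Lemma 6 (Step Polynomial).** *Fix $0<t<b<a$ and $0<I'<I$. For all large $N$, there is a polynomial $S_N$ of degree at most $N$ such that $0\le S_N\le1$ on $[-a,a]$ and $S_N\le e^{-NI'}$ on $[-t,t]$. Moreover, $S_N\to1$ uniformly on $b\le|x|\le a$.*

*Proof.* Choose monic polynomials $p_n$ of degree $n$, with zeros in $\Gamma$, whose normalized zero counting measures converge weakly to $\nu$. By upper semicontinuity of the logarithmic kernel (the principle of descent [15]) and continuity of $u$,
$$\tfrac1n\ln|p_n|\le u+u_0+o(1)\quad\text{uniformly on }[-a,a].$$
Equality holds up to $o(1)$ uniformly on compact subsets of $\mathbb R\setminus\Gamma$.

Fix a small $\xi>0$ and put $v(y)=u(y)+\xi\ln(1-y^2/(2a^2))$. Then $v\le-I$ on $[0,t]$, $v\le v(b)$ on $[b,a]$, and $v(b)\ge-\xi$. Since $u'$ vanishes at $b$, some closed interval inside $(t,b)$ has $\min v>v(b)$. Define
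$$H(y)=y\,p_n(y)^2p_n(-y)^2\Big(1-\frac{y^2}{2a^2}\Big)^{\lfloor4\xi n\rfloor},\qquad S(x)=\frac{\int_0^xH}{\int_0^aH}.$$
The polynomial $S$ is even and increases from $0$ to $1$ on $[0,a]$.

We have $H\le e^{4n(v+u_0)+o(n)}$ on $[0,a]$, with a matching lower bound on the interval just chosen. Hence $S\to1$ uniformly on $[b,a]$, and $S\le e^{-4n(I-\xi)+o(n)}$ on $[0,t]$. Its degree is at most $4n(1+2\xi)+2$. Choose $\xi$ with $(I-\xi)/(1+2\xi)>I'$, and take the largest $n$ for which this degree bound is at most $N$. $\square$

*Proof of the upper bound in Theorem 3.* Put $s=(6J)^{1/3}$, fix $\lambda>1/J$, and let
$$M=\big\lceil\tfrac\lambda2\cosh(s)\ln(1/\beta)\big\rceil.$$
We show that no $(M;r,\epsilon)$-pair exists for small $\beta$. Applying this to $(r+\eta,\epsilon-\eta)$ proves the bound, by Proposition 1(b) and the continuity of $J$.

Suppose that pairs exist along a sequence $\beta\to0$. Let $t_\beta\in[0,r]$ be a minimizer in (1) for $\pi_0$, and pass to a subsequence with $t_\beta\to t_*$. For $0<\delta<\gamma/4$, set $t=t_*+2\delta$ and $b=t_*+\gamma-2\delta$. By (9), for small enough $\delta$,
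$$J(t,b)\ge J(r+2\delta,\epsilon-2\delta)>1/\lambda.$$

Fix $\zeta>0$ with $\lambda(J-\zeta)>1$. As $a\to\infty$, $a|\operatorname{Im}\arccos(z/a)|\to|\operatorname{Im}z|$ uniformly on bounded sets. So we can fix $a\ge1$ such that
$$a\,|\operatorname{Im}\arccos(z/a)|\le\tfrac12\sinh s+\zeta\quad\text{for all }z\in\mathcal E_s-\mu,\ \mu\in[0,1].\tag{11}$$

*A separating polynomial.* Let $N=\lfloor\lambda a\ln(1/\beta)\rfloor$. By (10), $I>1/(\lambda a)$, so Lemma 6 gives $S_N=o(\beta)$ on $[-t,t]$. By the Weierstrass theorem, there is a polynomial $p$, independent of $\beta$, with $(|x|-b)_+\le p(x)\le(|x|-b)_++\delta$ on $[-1,1]$. For small $\beta$, the product $Q=pS_N$ satisfies
$$(|x|-b-\delta)_+\le Q(x)\le(|x|-t_*-\delta)_++o(\beta)\quad\text{on }[-1,1].\tag{12}$$

*Reducing its degree.* By (P1) rescaled to $[-a,a]$, we have $|S_N(z)|\le e^{N|\operatorname{Im}\arccos(z/a)|}$. With (11), this gives
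$$|Q(z-\mu)|=O\big(\beta^{-\lambda(\frac12\sinh s+\zeta)}\big)\quad\text{on }\mathcal E_s.$$
Note that $s\cosh s-\sinh s\ge s^3/3=2J$. By (P2), the function $q\mapsto Q(q-\mu)$ is therefore within $O(\beta^{\lambda(J-\zeta)})=o(\beta)$ of a polynomial of degree at most $M$ on $[0,1]$. The matching moments imply $\mathbb E_1Q(X)=\mathbb E_0Q(X)+o(\beta)$.

*The contradiction.* Eventually $t_\beta\le t_*+\delta$, so (12) gives $\mathbb E_0Q(X)\le\beta(r-t_\beta)+o(\beta)$. By (1) and (12),
$$F(\pi_1)\le b+\delta+\frac{\mathbb E_1Q(X)}\beta\le b+\delta+r-t_\beta+o(1)=\epsilon-\delta+o(1).$$
This contradicts $F(\pi_1)\ge\epsilon$. $\square$
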